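\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\LO}{\mathcal{L}_0}
\newcommand{\Th}{\widehat{\Theta}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Var}{Var}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Part-X Revisited: A Short Proof of a Corrected Misclassification Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Search-based testing can support a safety argument only if it bounds the part of the input space that it has judged wrongly. The main theorem for the Part-X algorithm of Pedrielli et al.\ claims such a bound for a tolerance chosen by the user. We show that the claim is false at that strength, even for smooth functions on an interval. We then prove it with the same algorithm and the same confidence expressions, but with an explicit tolerance computed from the run. This tolerance cannot in general be reduced by more than a constant factor. The proof combines one supermartingale with one union bound. It is self-contained and requires only that the robustness function be measurable.
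\end{abstract}

\section{Introduction and Motivation}

A finite testing campaign leaves almost all inputs of a system untried, so any verdict about them needs an error bound. Let $S\subset\mathbb{R}^d$ be a box of inputs, let $v$ denote volume, and let $f:S\to\mathbb{R}$ measure how robustly the system meets a requirement. The falsifying inputs form the set $\LO=\{x\in S:f(x)\le0\}$. The Part-X algorithm~\cite{partx} partitions $S$ adaptively. At iteration $k$ it reports a satisfying set $\Th^+_k$ and a violating set $\Th^-_k$, with misclassified volumes
\[
\Delta^+_k=v(\Th^+_k\cap\LO),\qquad \Delta^-_k=v(\Th^-_k\setminus\LO).
\]
The main result of~\cite{partx}, Theorems~3 and~4 there, is the pair of inequalities
\begin{equation}\label{eq:claim}
P\left(\Delta^\pm_k\le\epsilon^\pm\right)\ \ge\ \Gamma^\pm_k:=\prod_{h=2}^k\gamma^\mp_h\,(\gamma^\pm_h)^2 .
\end{equation}
The factors $\gamma^\pm_h$ are computed from the run and are recalled in Definition~\ref{def:conf}.

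Two points need interpretation. First, the symbols $\epsilon^\pm$ are not separately defined in~\cite{partx}. The theorems concern a total tolerance $\epsilon$ chosen by the user, and we read $\epsilon^\pm\le\epsilon$ as its two shares; Remark~\ref{rem:reading} discusses an alternative. Second, $\Gamma^\pm_k$ is random. We treat it as a reported confidence level, so that~\eqref{eq:claim} means
\begin{equation}\label{eq:cal}
P\left(\Delta^\pm_k>\epsilon^\pm\ \text{ and }\ \Gamma^\pm_k\ge g\right)\le1-g\qquad\text{for every }g\in[0,1).
\end{equation}
When $\Gamma^\pm_k$ is deterministic, \eqref{eq:cal} is equivalent to~\eqref{eq:claim}. Remark~\ref{rem:path} treats the direct comparison with the realized value of $\Gamma^\pm_k$.

\emph{We do not prove~\eqref{eq:claim} for an arbitrary tolerance, because that statement is false.} Neither the algorithm nor $\Gamma^\pm_k$ depends on $\epsilon$, so the claim would certify arbitrarily small errors from a fixed number of tests. We give a short proof for explicit tolerances $\epsilon^\pm_k$, and we show that the statement fails for $\epsilon^+_k/50$.

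The proof rests on one observation. Once the possible cuts are fixed, the wrongly labelled part of a subregion is one of two fixed sets. It is enough to bound the chance that random tests keep missing such a set, and to add these chances over the tree.

\section{Literature Review}

Two lines of work are relevant: (i) guarantees for level set estimation, and (ii) bounds for hypotheses that agree with a random sample.

\subsection{Guarantees for Level Set Estimation}

\paragraph{Partitioning approaches.}
All references to~\cite{partx} are to the arXiv version of October 2021; we have not examined the later journal version. Its argument passes through six lemmas, two intermediate theorems and two corollaries, and starts from a PAC theorem of McAllester~\cite{mcallester}. We know of no other proof. The closest earlier method is Probabilistic Branch and Bound, by Zabinsky and Huang~\cite{pbnb}. There, each subregion receives enough uniform samples to make it unlikely that a prescribed fraction of it is missed, and the significance decreases geometrically with depth. Our proof uses the same mechanism.

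\paragraph{Surrogate approaches.}
Guarantees under a Gaussian process model for $f$ appear in~\cite{azzimonti,shekhar,ishibashi}. Our bound holds for each fixed $f$. Worst-case limits on level set approximation are studied in~\cite{bachoc}, and our first counterexample uses the bump-hiding argument that is standard for such lower bounds.

\subsection{Bounds for Consistent Hypotheses}

The union bound below is the Occam argument of Blumer et al.~\cite{occam}, with weights as in~\cite{mcallester}. Uniformity in time comes from Ville's stopping argument~\cite{ville}; see~\cite{ray} for a recent use of time-uniform bounds for program failure rates. For Latin hypercube designs we use the permanent inequality of Carlen, Lieb and Loss~\cite{cll} and the usual tensorization of such inequalities. We prove that inequality by a classical argument for Banach's theorem on symmetric multilinear forms~\cite{banach}. None of these tools is new.

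\subsection{Contributions}
\begin{enumerate}
\item We prove~\eqref{eq:cal} with explicit tolerances, simultaneously over all iterations. The proof needs no PAC theorem, no accounting of reclassified volume, no independence between subregions and no induction over iterations.
\item We cover the sampling that Part-X actually performs, including Latin hypercube designs, inherited samples and adaptively chosen points.
\item We refute the claim for arbitrary tolerances, and show that ours are optimal in the worst case up to a constant factor.
\end{enumerate}

\section{Part-X: The Algorithm under Study}\label{sec:alg}

We summarize the algorithm of~\cite{partx}. The formulas for the surrogate and the labelling test are needed only for the counterexamples in Section~\ref{sec:ex}.

\subsection{The Local Gaussian Process Models}

Let $G$ be a centered Gaussian process with variance $\tau^2$ and correlation $\exp(-\sum_l\theta_l(x_l-x'_l)^2)$. Suppose that a subregion contains the evaluated points $x_1,\dots,x_n$, with value vector $\mathbf y$ and correlation matrix $\mathbf R$. Let $\mathbf r$ hold the correlations of these points with $x$. The predictor and its variance are those of ordinary kriging~\cite{santner}:
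\begin{align}
\widehat Y(x)&=\widehat\mu+\mathbf r^T\mathbf R^{-1}(\mathbf y-\widehat\mu\mathbf 1),\qquad
\widehat\mu=\frac{\mathbf 1^T\mathbf R^{-1}\mathbf y}{\mathbf 1^T\mathbf R^{-1}\mathbf 1},\label{eq:mean}\\
s^2(x)&=\tau^2\Big(1-\mathbf r^T\mathbf R^{-1}\mathbf r+\frac{(1-\mathbf 1^T\mathbf R^{-1}\mathbf r)^2}{\mathbf 1^T\mathbf R^{-1}\mathbf 1}\Big)
=\min_{\sum_i\beta_i=1}\Var\Big(G(x)-\sum_i\beta_iG(x_i)\Big).\label{eq:var}
\end{align}

\subsection{Branching, Sampling and Classification}

At iteration $1$ the tree consists of the unlabelled root $S$, at level $1$. Each later iteration has three steps.

\smallskip\noindent\textbf{Branching.} Each unlabelled leaf that is large enough is cut into $B\ge2$ equal boxes along a randomly chosen direction.

\smallskip\noindent\textbf{Sampling.} A Latin hypercube design brings each new leaf up to $n_0$ evaluated points, and up to $n_{\rm BO}$ more are chosen by Expected Improvement. The labelled leaves share $n_c$ further evaluations.

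\smallskip\noindent\textbf{Classification.} Let $Z$ be the standard normal quantile of order $1-\delta_C/2$. In each of several replications, $\widehat Y-Zs$ is minimized over random points of the leaf, without evaluating $f$. The leaf is labelled $+$ if the mean of these minima exceeds $Z$ times its estimated variance. The rule for the label $-$ is symmetric. A leaf that later fails its test loses its label. The set $\Th^\pm_k$ is the union of the leaves labelled $\pm$ at the end of iteration $k$.

\smallskip
After termination we keep the state constant.

\section{Theoretical Analysis}

We first bound the probability of missing a fixed set, in one design (Lemma~\ref{lem:lhs}) and over a whole run (Lemma~\ref{lem:miss}). Theorem~\ref{thm:main} sums this bound over the tree, and Corollary~\ref{cor:main} deduces~\eqref{eq:cal}. Lemma~\ref{lem:lhs} can be skipped if the samples are independent and uniform, as the use of a PAC bound in~\cite{partx} presupposes.

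\subsection{Assumptions and Notation}

The first assumption replaces the five assumptions of~\cite{partx}. The other two record features of the algorithm in Section~\ref{sec:alg}.

\begin{assumption}
The function $f$ and the decision rules of the algorithm are measurable.
\end{assumption}

\begin{assumption}\label{ass:tree}
The cuts come from a tree of boxes, with at most $B$ children per node, that can be drawn before the run. Whether and when a node is split may depend on the data in any way. So may the labels, except that the root is never labelled and a labelled leaf contains an evaluated point.
\end{assumption}

\begin{assumption}\label{ass:batch}
Evaluations are made in a bounded number of batches. The leaf $\rho_t$, the size $q$ and the kind of batch $t$ are chosen from the past. The batch is (a) $q$ independent uniform points in $\rho_t$, (b) a Latin hypercube design of $q$ points in $\rho_t$, or (c) any other choice of points. Kinds (a) and (b) use fresh randomness.
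\end{assumption}

In a Latin hypercube design, each side of the box is divided into $q$ equal intervals. These are assigned to the $q$ points by independent uniform permutations, one per side. Each coordinate is then drawn independently and uniformly in its interval. We give batch $t$ the \emph{weight} $w_t=q$, $q/2$ or $0$ in cases (a), (b) and (c), respectively.

\begin{definition}[Confidence factors of~\cite{partx}]\label{def:conf}
Fix $\alpha\in(0,1)$ and put $\alpha_j=\alpha B^{1-j}$. Let $\sigma$ be a leaf of level $j$ that contains $n_{\sigma k}$ evaluations at the end of iteration $k$. Let $p_{\sigma k}$ be the probability that its surrogate assigns to $f\le0$, and set
\[
\lambda_{\sigma k}=\ln\frac1{p_{\sigma k}}+\ln\frac1{\alpha_j}+2\ln n_{\sigma k}+1,\qquad
\delta_{\sigma k}=\frac{\lambda_{\sigma k}}{n_{\sigma k}} .
\]
Then $\gamma^\pm_h$ is the product of $\max\{0,1-\delta_{\sigma h}\}$ over the leaves that gain or lose the label $\pm$ at iteration $h$. We write $\Gamma_k=\prod_{h=2}^k\gamma^+_h\gamma^-_h$, so that $\Gamma^\pm_k\le\Gamma_k$.
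\end{definition}

The truncation at $0$ is ours; without it the right side of~\eqref{eq:claim} can exceed $1$. In this section we use only that $p_{\sigma k}\in[0,1]$, with $\ln(1/0)=\infty$.

\begin{definition}[Tolerances]\label{def:tol}
The \emph{wrong part} of a leaf $\sigma$ is $\sigma\cap\LO$ if its label is $+$, and $\sigma\setminus\LO$ if its label is $-$. The leaf is \emph{consistent} if no evaluated point lies in its wrong part. Summing over the batches up to the end of iteration $k$, define
\[
m_{\sigma k}=\sum_{t:\,\rho_t\supseteq\sigma}w_t\frac{v(\sigma)}{v(\rho_t)},\qquad
\eta_{\sigma k}=\min\Big\{1,\ \frac{\lambda_{\sigma k}}{\min\{n_{\sigma k},m_{\sigma k}\}}\Big\},
\]
except that $\eta_{\sigma k}=1$ if $\sigma$ is inconsistent or $m_{\sigma k}=0$. Finally,
\[
\epsilon^\pm_k=\sum_{\sigma\text{ labelled }\pm\text{ at iteration }k}\eta_{\sigma k}\,v(\sigma).
\]
\end{definition}

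All these tolerances can be computed from the run. For a consistent leaf whose points were all drawn independently and uniformly in it, $m_{\sigma k}\ge n_{\sigma k}$, and $\eta_{\sigma k}$ is just $\min\{1,\delta_{\sigma k}\}$.

\begin{definition}[Accuracy event]
Let $E_k$ be the event that, at every iteration $h\le k$, the wrong part of every labelled leaf $\sigma$ has volume at most $\eta_{\sigma h}v(\sigma)$.
\end{definition}

\subsection{Main Results}

\begin{lemma}[Missing a set in one design]\label{lem:lhs}
A Latin hypercube design $X_1,\dots,X_q$ misses a measurable set $A$ of relative volume $a$ with probability at most $(1-a)^{q/2}$.
\end{lemma}

\begin{proof}
Let $\kappa$ be the maximum of $|\per F|$ over real $q\times q$ matrices with rows of unit Euclidean length, where $\per F=\sum_\pi\prod_iF_{i\pi(i)}$ is the permanent. The maximum is attained by a nonnegative matrix. Among such maximizers, take one with the largest sum of entries. Suppose that it has rows $x\ne y$, and let $b$ be the permanent as a symmetric bilinear function of these two rows. Then
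\[
b(x+y,x+y)=4b(x,y)+b(x-y,x-y)\ge\kappa\,(4-|x-y|^2)=\kappa\,|x+y|^2 .
\]
Replacing both rows by $(x+y)/|x+y|$ therefore gives another maximizer. Its sum of entries is larger because $|x+y|<2$, a contradiction. So all rows equal one vector $x$, and the arithmetic--geometric mean inequality gives $\kappa=q!\prod_lx_l\le q!\,q^{-q/2}$.

Rescale the box to $[0,1]^d$. We claim that for bounded measurable $g_i\ge0$,
\begin{equation}\label{eq:bl}
\mathbb E\prod_{i=1}^qg_i(X_i)\le\prod_{i=1}^q\|g_i\|_2 .
\end{equation}
For $d=1$, let $F_{il}$ be the mean of $g_i$ on the $l$th interval. The left side is $\per F/q!$, and row $i$ has length at most $\sqrt q\,\|g_i\|_2$, so the bound on $\kappa$ gives~\eqref{eq:bl}. For $d>1$, condition on the first $d-1$ coordinates and apply the case $d=1$ to the last. This replaces each $g_i$ by $(\int_0^1g_i(\cdot,z)^2dz)^{1/2}$, which has the same $L^2$ norm, and induction on $d$ applies. Now take every $g_i$ to be the indicator of the complement of $A$.
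\end{proof}

\begin{lemma}[Missing a set over a run]\label{lem:miss}
Condition on the tree, fix a measurable set $A\subseteq S$, and put $H_t(A)=\sum_{i\le t}w_i\,v(A\cap\rho_i)/v(\rho_i)$. For every real $\ell$,
\[
P\big(\text{for some }t,\text{ the first }t\text{ batches miss }A\text{ and }H_t(A)\ge\ell\big)\le e^{-\ell}.
\]
\end{lemma}

\begin{proof}
Let $a_t=v(A\cap\rho_t)/v(\rho_t)$. Given the past and the choice of its leaf, size and kind, batch $t$ misses $A$ with probability at most $(1-a_t)^{w_t}\le e^{-w_ta_t}$. This is immediate for kinds (a) and (c), with $0^0=1$, and is Lemma~\ref{lem:lhs} for kind (b). Hence
\[
M_t=e^{H_t(A)}\,\mathbf 1\{\text{the first $t$ batches miss $A$}\}
\]
is a nonnegative supermartingale with $M_0=1$. Stop it when it first reaches $e^\ell$ or the run ends, and apply Markov's inequality.
\end{proof}

\begin{theorem}[Misclassification bound]\label{thm:main}
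For every $g\in[0,1)$,
\[
P\big(\text{for some }k,\ \Gamma_k\ge g\text{ and }E_k\text{ fails}\big)\le\alpha(1-g)^2 .
\]
\end{theorem}

\begin{proof}
Condition on the tree and put $u=1-g$. Suppose that $\Gamma_k\ge g$ and that, at some iteration $h\le k$, a labelled leaf $\sigma$ of level $j$ has a wrong part $A$ with $v(A)>\eta_{\sigma h}v(\sigma)$. Then $\eta_{\sigma h}<1$. Consequently $\delta_{\sigma h}<1$, all batches so far have missed $A$, and at the end of iteration $h$
\begin{equation}\label{eq:exp}
H(A)\ \ge\ m_{\sigma h}\frac{v(A)}{v(\sigma)}\ >\ \lambda_{\sigma h}\ \ge\ \ln\frac{e\,n_{\sigma h}^2}{\alpha_j}.
\end{equation}

Next, $\delta_{\sigma h'}\le u$ for some $h'\le h$. If $g=0$, take $h'=h$. If $g>0$, take the iteration at which $\sigma$ received its label, since every factor of $\Gamma_k$ is at least $g$. As $\lambda_{\sigma h'}\ge1+(j-1)\ln2\ge j\ln2$, we get $n_{\sigma h}\ge n_{\sigma h'}\ge(j\ln2)/u$. By~\eqref{eq:exp}, the set $A$ has therefore been missed although $H(A)$ exceeds the deterministic number
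\[
\ell_j=\ln\frac{e\,(j\ln2)^2}{\alpha_ju^2}.
\]

Level $j\ge2$ has at most $B^{j-1}$ nodes, and each has two possible wrong parts. By Lemma~\ref{lem:miss}, the probability in question is at most
\[
\sum_{j\ge2}2B^{j-1}e^{-\ell_j}=\frac{2(\pi^2/6-1)}{e(\ln2)^2}\,\alpha u^2\le\alpha u^2,
\]
because $2(\pi^2/6-1)<1.3<e(\ln2)^2$.
\end{proof}

\begin{corollary}[Corrected Theorems 3 and 4 of~\cite{partx}]\label{cor:main}
\leavevmode
\begin{enumerate}
\item[(i)] For both signs and every $k$, \eqref{eq:cal} holds with $\epsilon^\pm=\epsilon^\pm_k$, even with $\alpha(1-g)^2$ in place of $1-g$. In particular, if $\Gamma^\pm_k\ge g$ almost surely, then $P(\Delta^\pm_k\le\epsilon^\pm_k)\ge g$.
\item[(ii)] With probability at least $1-\alpha$, we have $\Delta^\pm_k\le\epsilon^\pm_k$ for both signs and all $k$ simultaneously.
\item[(iii)] Let the user choose $\epsilon>0$. If every labelled leaf always satisfies $\eta_{\sigma k}\le\epsilon/v(S)$, then (i) and (ii) hold with the tolerances $\epsilon\,v(\Th^\pm_k)/v(S)$, whose sum is at most $\epsilon$.
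\end{enumerate}
\end{corollary}

\begin{proof}
On $E_k$, summing over the leaves gives $\Delta^\pm_k\le\epsilon^\pm_k$. Part (i) follows from Theorem~\ref{thm:main} and $\Gamma^\pm_k\le\Gamma_k$. Part (ii) is the case $g=0$ of the theorem. In part (iii), $\epsilon^\pm_k\le\epsilon\,v(\Th^\pm_k)/v(S)$.
\end{proof}

The tolerances in (iii) are those of the event $C_k$ of~\cite{partx}. Theorem~4 there lists $C_k$ as a hypothesis; we do not assume it. Since Assumption~\ref{ass:tree} allows any labelling rule, the condition in (iii) can be enforced by withholding the label from any leaf that violates it.

\begin{remark}[Comparison with the realized confidence]\label{rem:path}
Let $T$ bound the numbers of evaluations and iterations. Replace $2\ln n_{\sigma k}$ by $2\ln T$ in the tolerances, and leave $\Gamma^\pm_k$ unchanged. Then~\eqref{eq:exp} gives the deterministic threshold $\ln(eT^2/\alpha_j)$ at once, and the union bound over at most $T$ levels yields $P(\bigcap_kE_k)\ge1-2\alpha/(eT)>1-1/T$. Every $\delta_{\sigma h}$ is at least $1/T$. So, with these tolerances, \eqref{eq:claim} holds literally for the value of $\Gamma^\pm_k$ on every run that has assigned a label by iteration $k$. On the other runs nothing is misclassified.
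\end{remark}

\section{Examples: The Tolerance Cannot Be Arbitrary}\label{sec:ex}

Take $S=[0,1]$ and $\tau=1/10$, and fix $\alpha$. As in the first experiments of~\cite{partx}, use $B=2$, $\delta_C=0.05$, minimum side length $0.001$, and $10$ Monte Carlo replications of $100$ points. Thus $Z<2$. The budget is large enough to complete iteration $2$. With $\Phi$ the standard normal distribution function, we take
\[
p_{\sigma k}=\frac1{v(\sigma)}\int_\sigma\Phi\big(-\widehat Y(x)/s(x)\big)\,dx,
\]
the quantity that~\cite{partx} uses to allocate samples. Only a lower bound on it is needed. The examples therefore also apply if $p_{\sigma k}$ means the surrogate probability that $f\le0$ somewhere in $\sigma$.

\subsection{A Smooth Robustness Function}

\begin{proposition}\label{prop:smooth}
Let $n_{\rm BO}=10$, $n_c=100$, $n_0\ge120$, $N=3n_0$ and $\theta=32N^4$. Put
\[
g_0=1-\frac4{n_0}\Big(2\ln N+\ln\frac{4e}{\alpha\,\Phi(-20)}\Big).
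\]
For every $\epsilon\in(0,1/2)$ there is a smooth $f:[0,1]\to[-1,1]$ for which the following event has probability at least $(1-2\epsilon)^N$: all values observed through iteration $2$ equal $1$, $\Delta^+_2>\epsilon$, and $\Gamma^+_2\ge g_0$.
\end{proposition}

\begin{proof}
First run the algorithm on $f_0\equiv1$. Through iteration $2$ it makes at most $2(n_0+10)+100\le N$ evaluations, with at least $n_0$ in each half of $S$.

\emph{Both halves are labelled $+$.} By~\eqref{eq:mean}, $\widehat Y\equiv1$. Taking one $\beta_i$ equal to $1$ and the others $0$ in~\eqref{eq:var} gives $s^2\le2\tau^2$. All Monte Carlo minima thus lie in $[0.7,1]$. Their mean is at least $0.7$ and its estimated variance is at most $0.09$, so the test is passed. It would also be passed with the standard deviation in place of the variance.

\emph{The reported confidence is at least $g_0$.} In either half of $S$, the points $x$ at distance at least $1/(8N)$ from all evaluated points $x_i$ of that half have total length at least $1/4$. Fix such an $x$, put $z_i=x_i-x$, and expand $\prod_i(1-z/z_i)=\sum_la_lz^l$. Then $|a_l|\le(8N^2)^l/l!$. Define vectors in $\ell^2$ by
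\[
\phi(z)=\Big(e^{-\theta z^2}z^l\sqrt{(2\theta)^l/l!}\Big)_{l\ge0},\qquad
\psi=\Big(a_l\sqrt{l!/(2\theta)^l}\Big)_{l\ge0}.
\]
They satisfy
\[
\langle\phi(z),\phi(z')\rangle=e^{-\theta(z-z')^2},\qquad
\langle\psi,\phi(0)\rangle=1,\qquad
\langle\psi,\phi(z_i)\rangle=0,\qquad
\|\psi\|^2\le e^{64N^4/(2\theta)}=e .
\]
By~\eqref{eq:var} and the Cauchy--Schwarz inequality,
\[
s(x)=\tau\min_{\sum_i\beta_i=1}\Big\|\phi(0)-\sum_i\beta_i\phi(z_i)\Big\|\ge\frac{\tau}{\|\psi\|}\ge\frac1{20}.
\]
Hence $p_{\sigma2}\ge\Phi(-20)/2$ in both halves, and $\Gamma^+_2\ge1-4\max_\sigma\delta_{\sigma2}\ge g_0$.

\emph{Violations can be hidden.} Choose integers $K>N$ and $b$ with $b/K>\epsilon$ and $b/(K-N)\le2\epsilon$. Divide $S$ into $K$ equal intervals and select $b$ of them uniformly at random, independently of the run. The run on $f_0$ visits at most $N$ intervals, so it avoids the selected ones with probability at least
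\[
\prod_{i=0}^{N-1}\Big(1-\frac b{K-i}\Big)\ge(1-2\epsilon)^N .
\]
Some fixed selection is therefore avoided with at least this probability. Let $f:[0,1]\to[-1,1]$ be smooth, equal to $1$ outside these intervals, and negative on a set of length greater than $\epsilon$. Use the same random numbers for the runs on $f$ and $f_0$. Whenever the latter avoids the selected intervals, the two runs agree through iteration $2$. Then $\Th^+_2=S$ and $\Delta^+_2=v(\LO)>\epsilon$.
\end{proof}

The example meets the assumptions of~\cite{partx}: $S$ is compact, $f$ is smooth and bounded, and the hyperparameters are fixed and known. On the runs described, every leave-one-out prediction is exact, so conditioning on successful cross-validation can only make these runs more likely. Two choices of $\epsilon$ are of interest.

\paragraph{The original claim fails.}
Take $\epsilon=1/(200N)$, with $n_0$ so large that $g_0\ge0.99$. For any $\epsilon^+\le\epsilon$, the left side of~\eqref{eq:claim} is at most $0.01$, while $\Gamma^+_2\ge0.99$ with probability at least $0.99$. Thus Theorem~3 of~\cite{partx} fails whether $\Gamma^+_2$ is read as its realized value, as its expectation, or as in~\eqref{eq:cal}. The error enters in the proof of Lemma~2 there. The PAC theorem supplies $\delta_{\sigma k}$ as a bound on a misclassified \emph{fraction}, and the proof then uses it to bound the \emph{probability} of exceeding an unrelated tolerance.

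\paragraph{Our tolerance has the right order.}
Take $\epsilon=\ln n_0/(12n_0)$ and let $n_0\to\infty$. The event of Proposition~\ref{prop:smooth} has probability at least $n_0^{-1/2+o(1)}$, which eventually exceeds $1-g_0=O(\ln n_0/n_0)$. On this event both halves are consistent and have $m_{\sigma2}\ge n_0/2$, so
\[
\epsilon^+_2\le(4+o(1))\frac{\ln n_0}{n_0}=(48+o(1))\,\epsilon .
\]
Hence~\eqref{eq:cal} is false in general for the tolerance $\epsilon^+_k/50$.

\begin{remark}[Another reading of $\epsilon^+$]\label{rem:reading}
Theorem~1 of~\cite{partx} uses the threshold $\sum_{h=2}^k(N^+_h\xi_h-N^{r,+}_h\xi_{h-1})$. Here $N^+_h$ and $N^{r,+}_h$ count the leaves that gain and lose the label $+$, and we write $\xi_h$ for the error term of that paper. One might take this sum as $\epsilon^+$. If $\xi_h\le\epsilon\,v(\Th^+_h)/v(S)$, as is assumed there, the sum is at most $2\epsilon$ in our example, and the refutation applies after halving $\epsilon$. If instead $\xi_h$ is the true error $\Delta^+_h$, the threshold is built from the unknown quantities that it should bound. At $k=2$, for instance, the event reads $\Delta^+_2\le N^+_2\Delta^+_2$. We make no claim about that reading.
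\end{remark}

\subsection{A Robustness Function Drawn from the Model}

The failure persists when the Gaussian process model is correct.

\begin{proposition}
Let $n_{\rm BO}=n_c=0$ and $\epsilon=\Phi(-10)/2$. Let $f=1+G$, independent of the random numbers of the algorithm. For all large $n_0$, and then all large $\theta$, we have $\Delta^+_2>\epsilon$ and $\Gamma^+_2\ge0.99$ with probability at least $0.99$.
\end{proposition}

\begin{proof}
Fix $n_0$ and let $\theta\to\infty$. The values of $f$ at finitely many distinct points converge in law to independent normal variables with mean $1$ and variance $\tau^2$. So $v(\LO)$ has mean $\Phi(-10)$, and its variance tends to $0$ by dominated convergence.

The design points and Monte Carlo points are almost surely distinct, and their law depends on neither $\theta$ nor $f$. In either half of $S$, let $\bar y$ be the mean of the $n_0$ observations. We have $\mathbf R\to\mathbf I$, and $\mathbf r\to0$ at every point $x$ outside the design. By~\eqref{eq:mean} and~\eqref{eq:var}, $\widehat Y(x)-\bar y\to0$ and $s(x)\to s_\infty=\tau\sqrt{1+1/n_0}$ in probability. Therefore each Monte Carlo minimum differs from $\bar y-Zs_\infty$ by a term that tends to $0$ in probability. By bounded convergence, the same is true of $p_{\sigma2}$ and $\Phi(-\bar y/s_\infty)$.

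Chebyshev's inequality gives $|\bar y-1|\le0.1$ in both halves with probability at least $1-2/n_0-o(1)$. So, with probability at least $1-2/n_0-o(1)$, both halves are labelled $+$, both have $p_{\sigma2}\ge\Phi(-12)$, and $v(\LO)>\epsilon$. In that case $\Delta^+_2>\epsilon$ and $\Gamma^+_2\ge1-O(\ln n_0/n_0)$, with a constant depending only on $\alpha$.
\end{proof}

\section{Conclusion}

The misclassification guarantee of Part-X does not hold for a freely chosen tolerance. It does hold, with the original confidence expressions and for every measurable robustness function, when each labelled subregion is allowed an error fraction determined by its random samples. The proof needs only a bound on the probability of missing a fixed set and a sum over the tree. Points chosen by Expected Improvement have weight zero in this argument, so a subregion with few random samples may be charged its whole volume. Finding conditions on $f$ under which such points also tighten the bound is a natural next step.

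\end{document}
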